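# The discrete log-concave MLE has doubly exponential worst-case sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankowski and Tian introduced a class of log-concave probability mass functions on $\mathbb Z^d$ and proved that its maximum likelihood estimator (MLE) is consistent. We study how many observations make this estimator accurate uniformly over the class. For a fixed expected total variation error below $1/6$ and all large $d$, the number lies between $2^{2^{d-3}}$ and $2^{2^{d+5}}$, while another estimator needs only $\exp\{O(d^2\log d)\}$. The lower bound uses distributions with very large finite support, and we show that this is unavoidable. We also give high-dimensional examples, with sample sizes from linear to exponential in $d$, in which the empirical distribution is accurate but the MLE gives almost no mass to a point of probability close to one.

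*Key words and phrases:* Geometry of numbers, log-concave, maximum likelihood estimation, sample complexity, Sylvester's sequence.

## 1 Introduction

Log-concavity allows a distribution to be estimated by maximum likelihood without tuning parameters. For densities on $\mathbb R^d$, the estimator was studied by Cule et al. (2010). Risk bounds in fixed dimension were given by Kim and Samworth (2016), Carpenter et al. (2018) and Kur et al. (2019). Balabdaoui et al. (2013) developed the theory for probability mass functions (PMFs) on $\mathbb Z$.

For $\mathbb Z^d$, Jankowski and Tian (2018) proposed the class of extendible log-concave (eLC) PMFs. They proved consistency of the MLE for a fixed sampling distribution (their Theorem 4.1), and it improved on the empirical PMF in their simulations. More recently, Pafis (2026) showed that the convex hull of a sample from an eLC PMF misses an expected mass of $O_d(n^{-2/(d+1)})$, uniformly over the class. This controls the support of the MLE, but not its values.

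We ask how far the consistency theorem can be made uniform, and how far the advantage over the empirical PMF extends. The model is correctly specified throughout.

Consistency turns out to be uniform in every fixed dimension, but only after a number of observations that is doubly exponential in $d$. For example, there is an eLC PMF on $\mathbb Z^{10}$ for which the MLE based on $10^{52}$ observations has total variation error at least $1/2$ with probability at least $1/3$. The cause is arithmetic, and is related to the doubly exponential bounds for lattice polytopes of Hensley (1983) and Lagarias and Ziegler (1991). We know of no earlier uniform risk bound for this MLE, and of no earlier lower bound of this size.

Section 2 sets out the estimator. Sections 3 and 4 contain the lower and upper bounds. Background results and all proofs are in the appendices.

## 2 The maximum likelihood estimator

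A PMF $p$ on $\mathbb Z^d$ is eLC if $-\log p$ has a closed convex extension to $\mathbb R^d$. Let $\mathcal P_d$ denote this class. If $p\in\mathcal P_d$, and a lattice point $z$ is a convex combination $\sum_i\lambda_ix_i$ of lattice points, then
$$p(z)\ge\prod_i p(x_i)^{\lambda_i}.\tag{1}$$
Conversely, a finitely supported PMF satisfying (1) is eLC.

Let $X_1,\dots,X_n$ be independent with PMF $p_0\in\mathcal P_d$, and let $\bar p_n$ be their empirical PMF. We write $P_0f$ and $P_nf$ for the means of $f$ under $p_0$ and $\bar p_n$. The MLE $\hat p_n$ maximizes $P_n\log p$ over $\mathcal P_d$. It exists, is unique, and its support is the set of lattice points in the convex hull of the sample (Jankowski and Tian, 2018).

Put $\operatorname{tv}(p,p')=\frac12\sum_z|p(z)-p'(z)|$. The *sample complexity* $n_d(\varepsilon)$ of the MLE is the least integer such that
$$\sup_{p_0\in\mathcal P_d}E\operatorname{tv}(\hat p_n,p_0)\le\varepsilon\qquad\text{for all }n\ge n_d(\varepsilon).$$
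Our bounds transfer to the Hellinger distance $h$ through $h^2\le \operatorname{tv}\le\sqrt2\,h$.

We use the following form of the optimality conditions. It refines the convex ordering in Jankowski and Tian (2018, Lemma 3.1); for densities, see Dümbgen et al. (2011).

**Lemma 2.1.** *Fix a sample with distinct values $z_1,\dots,z_m$. There is a random probability vector $\Lambda\in\mathbb R^m$, with at most $d+1$ non-zero entries, such that $Y=\sum_j\Lambda_jz_j$ has PMF $\hat p_n$ and*
$$E\Lambda_j=\bar p_n(z_j),\qquad \log\hat p_n(Y)=\sum_j\Lambda_j\log\hat p_n(z_j).$$
*In particular, $\hat p_n$ and $\bar p_n$ have the same mean.*

## 3 Lower bounds

### 3.1 A doubly exponential lower bound

Sylvester's sequence is defined by $s_1=2$ and $s_{k+1}=s_1\cdots s_k+1$. It begins $2,3,7,43,1807,3263443$, and $s_k>2^{2^{k-2}}$ for $k\ge2$.

**Theorem 3.1.** *Let $d\ge7$ and $10^4d\log d\le n<s_{d-1}$. There is a finitely supported $p_0\in\mathcal P_d$, depending on $n$ and $d$, such that*
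$$P\{\operatorname{tv}(\hat p_n,p_0)\ge1/2\}\ge1/3.$$

The example in the introduction follows because $s_9>10^{52}$.

The PMF $p_0$ is uniform on each of $d+1$ long parallel segments, one of which has probability $1/n$. Suppose this rare segment receives exactly one observation. The segments are placed so that the MLE can match the sample mean only by keeping mass at least $1/n-1/s_{d-1}$ at that single point. Log-concavity then prevents it from spreading the remaining mass correctly along the other segments.

### 3.2 Comparison with the empirical PMF

The next example has small coordinates and is easy for the empirical PMF.

**Theorem 3.2.** *For each $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. For all large $d$, there is $p_0\in\mathcal P_d$, supported in $\{0,\dots,d\}\times\{-1,0,1\}^{d-1}$, such that $p_0(0)\ge1-\varepsilon$ and*
$$P\{\hat p_n(0)\le\varepsilon\}\ge1-\varepsilon\qquad\text{whenever }C_\varepsilon d\le n\le e^{c_\varepsilon d}.$$

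Here $E\operatorname{tv}(\bar p_n,p_0)\le\varepsilon+n^{-1/2}$. In contrast, with probability at least $1-\varepsilon$, the MLE has error at least $1-2\varepsilon$ in total variation and in every $l_k$ distance, $1\le k\le\infty$.

## 4 Upper bounds

From now on, $C$ denotes an absolute constant whose value may change from line to line. The next result shows that the doubly exponential growth in Theorem 3.1 is the correct one.

**Theorem 4.1.** *Let $\Gamma_d=21^{2^{d+2}}$. For all $d\ge1$, $n\ge3$ and $p_0\in\mathcal P_d$,*
$$E\operatorname{tv}^2(\hat p_n,p_0)\le(Cd^2\log n)^{d+1}\,(\Gamma_d/n)^{1/(d+2)}.$$

**Corollary 4.1.** *Fix $\varepsilon\in(0,1/6)$. For all large $d$,*
$$2^{2^{d-3}}<s_{d-1}\le n_d(\varepsilon)\le2^{2^{d+5}}.$$

The difficulty in Theorem 4.1 is that the ratios $\hat p_n(X_i)/p_0(X_i)$ admit no bound in terms of $n$ and $d$. We show that few of them are large. We then use Diophantine approximation to show that these few observations have little influence.

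The factor $\Gamma_d$ disappears if either the estimator is changed or the support is restricted.

**Proposition 4.1.** *Let $d\ge1$ and $n\ge3$.*

1. *There is an estimator $\tilde p_n$ with values in $\mathcal P_d$ such that, for every $p_0\in\mathcal P_d$,*
$$E\operatorname{tv}^2(\tilde p_n,p_0)\le(Cd^2\log n)^{d+1}n^{-1/(d+2)}.$$
2. *If $p_0\in\mathcal P_d$ has at most $M$ support points, then*
$$E\operatorname{tv}^2(\hat p_n,p_0)\le(Cd^2\log n)^{d+1}\{n^{-1/(d+2)}+n^{-1}\log M\}.$$

We have not optimized the powers of $n$. By the first part, $\exp\{O(d^2\log d)\}$ observations suffice for any fixed accuracy. The doubly exponential cost is therefore due to maximum likelihood.

The second part shows that the support in Theorem 3.1 has essentially the smallest possible size. Take $n=s_{d-1}-1$ and let $d\to\infty$. Any PMF satisfying the conclusion of that theorem must have $\log M\ge n^{1-o(1)}$, and the one constructed below has $\log M=n^{1+o(1)}$.

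## A Appendix: background on lattices

**Theorem A.1** (Lagarias and Ziegler, 1991, Lemma 2.1, with $\lambda=2$; see also Pikhurko, 2001, Lemma 1). *Let $\gamma_k=21^{-2^{k+1}}$. Suppose that $\alpha_1,\dots,\alpha_k>0$ and $1-\gamma_k<\sum_i\alpha_i\le1$. Then there are non-negative integers $m_1,\dots,m_k$, with sum $Q>0$, such that $(2Q+1)\alpha_i>2m_i$ for every $i$.*

**Theorem A.2** (Minkowski's second theorem for the $l_1$ ball; Cassels, 1959, Chapter VIII). *A lattice of determinant $D$ in $\mathbb R^r$ contains linearly independent vectors $y_1,\dots,y_r$ with $\prod_i\|y_i\|_1\le r!\,D$.*

Next, fix $k\ge2$ and put $s=s_k$ and $(r_1,\dots,r_k)=(s_1,\dots,s_{k-1},s-1)$. Each $r_i$ divides $s-1$, and $\sum_i1/r_i=1$. With $e_i$ the standard basis vectors, define
$$w=-(s-1)(1/r_1,\dots,1/r_k)\in\mathbb Z^k,\qquad T=\operatorname{conv}\{w,e_1,\dots,e_k\}.$$
The origin has the barycentric representation
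$$0=\frac ws+\sum_{i=1}^k\beta_ie_i,\qquad \frac1s\le\beta_i=\frac{s-1}{s\,r_i}<\frac1{r_i}.\tag{2}$$
The following fact is Lemma 3.7 of Kasprzyk (2013). We include a short proof.

**Lemma A.1.** *The lattice points of $T$ are its vertices and the origin.*

*Proof.* Let $x\in T\cap\mathbb Z^k$ have barycentric weight $t$ on $w$. If $t=0$, then $x$ is some $e_i$. Otherwise $m=-\sum_ix_i=ts-1$ is an integer in $[0,s-1]$. We have $r_ix_i\ge-t(s-1)>-(m+1)$, and hence $x_i\ge-m/r_i$. Summing over $i$ shows that all these inequalities are equalities. Taking $i=k$, we see that $s-1$ divides $m$. Thus $x=0$ or $x=w$. □

## B Appendix: Proofs

### B.1 Proofs from Section 2

*Proof of Lemma 2.1.* For a lattice point $z$ in the convex hull of the sample, let $Q_z$ be the polytope of probability vectors $\lambda$ with $\sum_j\lambda_jz_j=z$. Its vertices have at most $d+1$ non-zero entries. The tent function $t_y(z)$ is the maximum of $\lambda\cdot y$ over these vertices.

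By Jankowski and Tian (2018, Theorem 3.1 and Lemma B.3), the convex function
$$\sigma(y)=-\sum_j\bar p_n(z_j)y_j+\sum_z\exp t_y(z)$$
is minimized at $\hat y=(\log\hat p_n(z_j))_j$, and $\log\hat p_n=t_{\hat y}$. The condition $0\in\partial\sigma(\hat y)$ gives
$$\bar p_n(z_j)=\sum_z\hat p_n(z)\lambda_j(z),$$
where $\lambda(z)$ is a mixture of vertices of $Q_z$ that attain the maximum at $\hat y$. Draw $Y$ from $\hat p_n$, and then draw $\Lambda$ from the mixture defining $\lambda(Y)$. □

### B.2 Proofs from Section 3

*Proof of Theorem 3.1.* We use the simplex $T$ with $k=d-1$. Define PMFs on its lattice points by
$$\nu(0)=\frac13,\qquad\nu(e_i)=\frac3{5r_i}+\frac1{15k},\qquad\pi=\Big(1-\frac1n\Big)\nu+\frac1n\delta_w.$$
Let $N=s^{4s}$ and $F_v=\{v\}\times\{1,\dots,N\}$. Put $p_0=\pi(v)/N$ on $F_v$, for each $v\in T\cap\mathbb Z^k$. Since $\pi$ is largest at the origin, Lemma A.1 shows that (1) holds. Hence $p_0\in\mathcal P_d$.

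Write $\bar\pi(v)$ and $\hat\pi(v)$ for the masses of $F_v$ under $\bar p_n$ and $\hat p_n$. Let $\mathcal E$ be the event that exactly one observation, say $x^*$, lies in $F_w$, and that $\bar\pi(v)\ge0.9\,\nu(v)$ for all $v\neq w$.

The first condition has probability $(1-1/n)^{n-1}\ge1/e$. Given this condition, each of the other $d$ counts is binomial with mean $\mu\ge n/(15d)$. By Chernoff's inequality, each violates the second condition with probability at most $\exp(-0.099^2\mu/2)\le d^{-3}$. Therefore $P(\mathcal E)\ge(1-d^{-2})/e>1/3$. We now work on $\mathcal E$.

Barycentric coordinates are affine functions, so equality of the means and (2) give
$$\hat\pi(w)+\frac{\hat\pi(0)}s=\frac1n+\frac{\bar\pi(0)}s,\qquad \hat\pi(e_i)+\beta_i\hat\pi(0)=\bar\pi(e_i)+\beta_i\bar\pi(0).\tag{3}$$
As $w$ is a vertex of $T$, the only point of $F_w$ in the support of $\hat p_n$ is $x^*$. It follows that
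$$\hat p_n(x^*)\ge1/n-1/s\ge s^{-2}.\tag{4}$$

Let $\eta=1/(200s)$. Suppose first that $\hat\pi(e_i)<\eta$ for some $i$. By (2) and (3),
$$\hat\pi(0)\ge\bar\pi(0)+\frac{\bar\pi(e_i)-\eta}{\beta_i}\ge0.3+0.54-0.005>\pi(0)+\frac12,$$
which gives the result.

Otherwise, every set $A_i=\{x\in F_{e_i}:\hat p_n(x)\ge\eta/N\}$ is non-empty. Put $a=\sum_i|A_i|$. The set $x^*/s+\sum_i\beta_i\operatorname{conv}A_i$ is a segment of $\{0\}\times\mathbb R$ of length at least $(a-k)/s$. It contains at least $(a-k)/s-1$ lattice points. By (1) and (4), each has $\hat p_n$-mass at least $s^{-2/s}(\eta/N)^{1-1/s}$. The total mass is at most one, so
$$a\le k+s+s^{1+2/s}(N/\eta)^{1-1/s}\le k+s+200N/s\le N/10.$$
Consequently $\bigcup_i(F_{e_i}\setminus A_i)$ has $p_0$-mass at least $\frac23(1-\frac1n)-\frac1{30}>0.6$. Its $\hat p_n$-mass is at most $k\eta<0.01$. Again $\operatorname{tv}(\hat p_n,p_0)\ge1/2$. □

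*Proof of Theorem 3.2.* Let $m=d-1$. Choose $\kappa\in(0,1)$ with $3^{-1/\kappa}\le\varepsilon/4$, and put $H=\lfloor\kappa m\rfloor$. Consider the pyramid with apex $0$ and base $\{H\}\times[-1,1]^m$. Its lattice points are $(j,0)$ for $0\le j<H$, together with the $3^m$ lattice points of the base.

On these points let $p_0(j,x)\propto\xi^j$, where $\xi^H3^m=\varepsilon/2$. This PMF is eLC. Since $\xi\le\varepsilon/4$, the normalizing constant is at most $1+\varepsilon$. Hence $p_0(0)\ge1-\varepsilon$, and the base has mass at least $\varepsilon/3$.

By symmetry, each set $\{(H,x):y\cdot x\ge0\}$, $y\in\mathbb R^m$, has mass at least $\varepsilon/6$. These sets have VC dimension at most $m$, so the expected supremum of $|P_n-P_0|$ over them is at most $C\sqrt{m/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Thus, for $n\ge C_\varepsilon d$, with probability at least $1-\varepsilon$ each of them contains more than $\varepsilon n/7$ observations. We work on this event.

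Let $J$ be the number of lattice points in the convex hull of the sample. We bound $J$ by Maurey's sampling argument (Pisier, 1981). If $(H,x)$ is such a point, it is a convex combination of observations in the base. Sampling $k\ge4$ times from this combination shows that some average of $k$ observations is within squared Euclidean distance $m/k$ of it. Thus $x$ differs from the rounded average in at most $4m/k$ coordinates, and
$$J\le H+n^k(ek/2)^{4m/k}.$$
Choose $k$ with $(4/k)\log(ek/2)\le\varepsilon^2\kappa/50$, and let $c_\varepsilon=\varepsilon^2\kappa/(50k)$. For large $d$ and $n\le e^{c_\varepsilon d}$, we obtain $\log J\le\varepsilon^2H/20$.

The uniform PMF on these $J$ points is eLC, so $P_n(-\log\hat p_n)\le\log J$. Put $A=7\varepsilon H/20$. By Markov's inequality, at most $\varepsilon n/7$ observations have $\hat p_n<e^{-A}$. The remaining observations meet every set $\{(H,x):y\cdot x\ge0\}$, so their convex hull contains $(H,0)$. By (1), $\hat p_n(H,0)\ge e^{-A}$. A second application of (1) gives
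$$\hat p_n(j,0)\ge\hat p_n(0)^{1-j/H}e^{-Aj/H}\ge\hat p_n(0)/e,\qquad0\le j\le20/(7\varepsilon).$$
Summing over $j$ yields $\hat p_n(0)\le7e\varepsilon/20<\varepsilon$. □

### B.3 Proofs from Section 4

The risk bounds are trivial when $n<3^d$, so we assume that $n\ge3^d$. Put
$$L=\log n,\qquad\tau=2\lceil3L\rceil\le8L,\qquad q=d\tau,\qquad B=\tau+3L.$$
We write $[x]_a^b=\min\{b,\max\{a,x\}\}$. Call $z$ *$p$-regular* if $p(z)>0$ and $p(z')\le e^\tau p(z)$ for all $z'\equiv z\pmod 2$.

**Lemma B.1.** *For every $p\in\mathcal P_d$, the points that are not $p$-regular have $p$-mass at most $n^{-2}$.*

*Proof.* Let $z_0$ maximize $p$ on a residue class modulo 2. If $z$ is in this class and is not regular, then (1) gives
$$p(z)\le e^{-\tau/2}\sqrt{p(z)p(z_0)}\le n^{-3}p\big((z+z_0)/2\big).$$
Sum over $z$, and then over the $2^d\le n$ classes. □

For a residue class $c$ modulo $q$, let $M_c=\max_{x\in c}p_0(x)$. We ignore classes with $M_c=0$. Let $S_c=\{x\in c:p_0(x)\ge e^{-\tau}M_c\}$, which is a finite set, and let $S=\bigcup_cS_c$. As $q$ is even, $S$ contains every $p_0$-regular point. Hence $P_0(\mathbb Z^d\setminus S)\le n^{-2}$.

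A *frame* is an affinely independent tuple $v=(v_0,\dots,v_r)$, $0\le r\le d$, of points in one class $c$. It determines a lattice
$$\Omega=\Big\{t\in\mathbb R^r:\sum_it_i(v_i-v_0)\in q\mathbb Z^d\Big\}\supseteq\mathbb Z^r.$$
Let $D(v)=|\Omega\cap[0,1)^r|$, the index of $\mathbb Z^r$ in $\Omega$. Let $\Pi(v)\subset c$ consist of the points $v_0+\sum_it_i(v_i-v_0)$ with $t\in\Omega\cap[-1,1]^r$. Periodicity gives $|\Pi(v)|\le3^dD(v)$.

The third part of the next lemma is a variant of the reduction to boxes in Bárány and Vershik (1992).

**Lemma B.2.**

1. *If $A\subset c$ is finite and $v_0\in A$, then some frame $v$ in $A$, beginning with $v_0$, has $A\subset\Pi(v)$.*
2. *For every frame $v$ and $p\in\mathcal P_d$, we have $D(v)\,p(v_0)^{1-1/\tau}\min_{0\le i\le r}p(v_i)^{1/\tau}\le1$.*
3. *An injective affine map on the affine hull of $v$ takes $\Pi(v)$ into a box of $\mathbb Z^r$ with at most $3^dd!\,D(v)$ points.*

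*Proof.* For the first part, choose $v_1,\dots,v_r\in A$ to maximize the volume of the simplex in the affine hull of $A$, and apply Cramer's rule.

For the second, consider the $D(v)$ lattice points $v_0+\sum_it_i(v_i-v_0)/q$ with $t\in\Omega\cap[0,1)^r$. Each is a convex combination of the $v_i$ with weight at least $1-d/q=1-1/\tau$ on $v_0$. Apply (1) and sum.

For the third, the dual lattice $\Omega^*\subseteq\mathbb Z^r$ has determinant $D(v)$. Take $y_1,\dots,y_r\in\Omega^*$ from Theorem A.2, and use the map $t\mapsto(y_i\cdot t)_i$. The box has $\prod_i(2\|y_i\|_1+1)\le3^rr!\,D(v)$ points. □

Let $Z_n$ be the supremum of $|P_nf-P_0f|$ over the functions $f=[\log(p/p_0)]_a^b$, where $p\in\mathcal P_d$ and $-B\le a\le b\le B$.

**Lemma B.3.** $EZ_n\le(Cd^2L)^{d+1}n^{-1/(d+2)}$.

*Proof.* Apply Lemma B.2 to $S_c$, with $p_0(v_0)=M_c$. Its second part gives $D(v)M_c\le e$. We may therefore identify $S_c$ affinely with a subset of a box $Q$ satisfying $M_c|Q|\le e3^dd!$.

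Let $m=\lceil n^{1/(d+2)}\rceil$. Divide each side of $Q$ that has more than $m$ points into $m$ intervals whose sizes differ by at most one. Let $l$ be the number of these long sides. Divide the other sides into single points. This partitions $Q$ into at most $m^d$ cells. A set $V$ *cuts* a cell if the cell contains points of both $S_c\cap V$ and $S_c\setminus V$.

Suppose that $V$ is convex. Fix the short coordinates, which leaves a slice of $m^l$ cells, and let $V'$ be the convex hull of the points of $S_c\cap V$ in this slice. A cut cell meets $V'$ and contains a point outside $V'$. Separate that point strictly from $V'$, and let $\varsigma\in\{-1,1\}^l$ agree with the signs of the outward normal. Every later cell on the diagonal in direction $\varsigma$ misses $V'$. So the cut cell is the last one on this diagonal to meet $V'$.

There are at most $lm^{l-1}$ diagonals in each of the $2^l$ directions. Each cell holds a fraction at most $(2/m)^l$ of its slice. Hence the cut cells hold a fraction at most $4^dd/m$ of $Q$, and their points in $S_c$ have $p_0$-mass at most
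$$\eta=e\,12^dd\cdot d!/m.$$

For $p\in\mathcal P_d$, let $g_p$ be $\log p$ truncated to the interval $[\log M_c-\tau-B,\ \log M_c+B]$. On $S_c$ we have $f=[g_p-g_{p_0}]_a^b$. By (1), each set $\{x\in S_c:g_p(x)>t\}$ is the intersection of $S_c$ with a convex set. Let $I$ range over the non-empty intersections of cells with $S_c$, and let $\operatorname{osc}_I$ denote the maximum minus the minimum over $I$. Integrating over $t$ gives
$$\sum_IP_0(I)\operatorname{osc}_Ig_p\le(\tau+2B)\eta.$$
The same sum for $f$ is therefore at most $2(\tau+2B)\eta$.

Combining all $q^d$ classes, we obtain
$$Z_n\le2(\tau+2B)q^d\eta+B\sum_I|P_n(I)-P_0(I)|+B(P_n+P_0)(\mathbb Z^d\setminus S).$$
The sum has at most $(qm)^d$ terms, and the sets $I$ depend only on $p_0$ and $n$. By Cauchy–Schwarz, its expectation is at most $\{(qm)^d/n\}^{1/2}$. Substituting the parameters gives the result. □

**Lemma B.4.** *Let $K=(2d+2)q^d$. With probability at least $1-3/n$, for every $p\in\mathcal P_d$ there are at most $K$ indices $i$ with $p(X_i)>e^Bp_0(X_i)$.*

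*Proof.* Call a frame $v$ in $c$ *thin* if $D(v)M_c\le n^{-3}$. In that case $P_0(\Pi(v))\le3^dn^{-3}\le n^{-2}$. The probability that some observations form a thin frame $v$, and that $d+2$ further observations lie in $\Pi(v)$, is at most
$$\sum_{r=0}^dn^{r+1}\,n^{d+2}\,n^{-2(d+2)}\le2/n.$$
The probability that some observation lies outside $S$ is at most $1/n$. Suppose that neither event occurs.

Fix $p$ and $c$. The observations in $c$ with $p>e^Bp_0$ satisfy $p>n^3M_c$. If there are any, the first part of Lemma B.2 puts them all in $\Pi(v)$, for a frame $v$ chosen among them. By the second part, $v$ is thin. So there are at most $2d+2$ of them. □

**Lemma B.5.** *With probability at least $1-2/n$, the following holds. Whenever a lattice point is a convex combination $\sum_i\lambda_ix_i$ of observations with positive weights, and $\ell=\sum_i\lambda_i\log p_0(x_i)$, we have*
$$\log p_0(x_i)-\ell\ge-2L-(d+2)\log(2/\lambda_i)\qquad\text{for every }i.$$

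*Proof.* For an integer $j\ge1$, let
$$W_j(x)=\{x':x'\equiv x\ (\mathrm{mod}\ j),\ p_0(x')\le p_0(x)\}.$$
In any one class modulo $j$, the points $x$ with $P_0(W_j(x))<n^{-2}j^{-d-2}$ have mass at most $n^{-2}j^{-d-2}$. Indeed, they all lie in $W_j(x)$ for the most probable such $x$. Sum over the $j^d$ classes, over $j$, and over the sample. With probability at least $1-2/n$, every observation $x$ has $P_0(W_j(x))\ge n^{-2}j^{-d-2}$ for all $j$.

Now let $z=\sum_i\lambda_ix_i$. Fix $i$, and take $j=\lceil1/\lambda_i\rceil\le2/\lambda_i$. For $x'\in W_j(x_i)$, moving weight $1/j$ from $x_i$ to $x'$ produces the lattice point $z+(x'-x_i)/j$. By (1),
$$p_0\big(z+(x'-x_i)/j\big)\ge e^\ell\{p_0(x')/p_0(x_i)\}^{1/j}\ge e^\ell p_0(x')/p_0(x_i).$$
Summing over $x'$ gives $p_0(x_i)\ge e^\ell n^{-2}j^{-d-2}$. □

The last lemma uses the technique of jumps between lattice points found in Hensley (1983), Lagarias and Ziegler (1991) and Pikhurko (2001).

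**Lemma B.6.** *Let the lattice point $z=\sum_{i=1}^r\lambda_ix_i$ be a convex combination of lattice points with positive weights. Let $1\le k<r$ and $t=\sum_{i>k}\lambda_i$. Then there are $R\ge\gamma_k/t$ and a lattice point $z'\equiv z\pmod2$ that is a convex combination $\sum_i\lambda_i'x_i$ with $\lambda_i'=R\lambda_i$ for all $i>k$.*

*Proof.* Consider all representations of this form in which the weights are positive and $R$ is any positive integer. The original representation is one of them, and $R\le1/t$ in all of them. Choose one with $R$ maximal.

If $Rt<\gamma_k$, apply Theorem A.1 to $\lambda_1',\dots,\lambda_k'$. The point $(2Q+1)z'-2\sum_{i\le k}m_ix_i$ then has a representation of the same form with multiplier $(2Q+1)R$. This contradicts maximality. □

*Proof of Theorem 4.1.* We may assume that $n\ge4^{d+1}\Gamma_d$, as the bound is otherwise trivial. Put
$$\rho=(\Gamma_d/n)^{1/(d+1)}\le\frac14,\qquad\theta=\frac{(\rho/d)^d}{(d+1)\Gamma_d}.$$
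Fix a sample for which the conclusions of Lemmas B.4 and B.5 hold. By (1), the support of $\hat p_n$ lies in that of $p_0$. Let $u=\log(\hat p_n/p_0)$ and $f=[u]_0^B$, and call an observation *high* if $u>B$ there.

Take $(\Lambda,Y)$ from Lemma 2.1. Call a realization *good* if $Y$ is $\hat p_n$-regular and $\Lambda$ gives total weight less than $\theta$ to the high observations. The expectation of this weight is at most $K/n$. By Lemma B.1 and Markov's inequality, a realization fails to be good with probability at most $n^{-2}+K/(n\theta)$. We claim that every good realization satisfies
$$u(Y)\le\sum_j\Lambda_jf(z_j)+76\,d\rho L.\tag{5}$$

To prove this, order the non-zero weights as $\lambda_1\ge\dots\ge\lambda_r$, where $r\le d+1$, and let $x_i$ be the corresponding observations. Put $t_j=\sum_{i>j}\lambda_i$. Let $k\ge1$ be the first index with $t_k\le\rho\gamma_k\lambda_k$; it exists because $t_r=0$. For $j<k$ we have $\lambda_{j+1}\ge t_j/d>\rho\gamma_j\lambda_j/d$. Since $\lambda_1\ge1/(d+1)$ and $\prod_{j\le d}\gamma_j\ge1/\Gamma_d$, it follows that $\lambda_k\ge\theta$. Hence none of $x_1,\dots,x_k$ is high.

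Define
$$\ell=\sum_i\lambda_i\log p_0(x_i),\qquad b_i=\log p_0(x_i)-\ell,\qquad a_i=\log\hat p_n(x_i)-\ell=u(x_i)+b_i,$$
and let $U=\log\hat p_n(Y)-\ell$. Note that $\sum_i\lambda_ib_i=0$. By (1) for $p_0$ and by Lemma 2.1,
$$u(Y)\le U=\sum_i\lambda_ia_i=\sum_i\lambda_iu(x_i).\tag{6}$$
Writing $x^\pm=\max\{\pm x,0\}$, Lemma B.5 gives
$$\sum_i\lambda_ib_i^+=\sum_i\lambda_ib_i^-\le2L+(d+2)\log(2d+2)\le3L,$$
$$\sum_{i>k}\lambda_ib_i^-\le2\rho L+d(d+2)\rho\log(2/\rho)\le4d\rho L.$$
Here we used $L\ge\log\Gamma_d$, $t_k\le\rho$ and $\log(2/\rho)\le L/(d+1)$.

Let $A=\sum_{i>k}\lambda_ia_i$. By (6) and the second of these bounds,
$$U\le\sum_i\lambda_if(x_i)+A+4d\rho L.$$
So (5) holds if $U\le0$ or $A\le0$. Suppose that both are positive; in particular, $k<r$. It suffices to show that $A\le72\rho L$.

Put $G=\sum_{i\le k}\lambda_ia_i^+$. Since $x_1,\dots,x_k$ are not high, $G\le B+3L\le14L$. From
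$$0<U=A+G-\sum_{i\le k}\lambda_ia_i^-$$
we obtain $U\le A+G$, and $a_i\ge-(A+G)/\lambda_k$ for $i\le k$.

Lemma B.6 gives a point $Y'\equiv Y\pmod2$ with multiplier $R\ge\gamma_k/t_k\ge1/(\rho\lambda_k)$. By (1) for $\hat p_n$, and then by the regularity of $Y$,
$$RA-\frac{A+G}{\lambda_k}\le\sum_i\lambda_i'a_i\le\log\hat p_n(Y')-\ell\le U+\tau\le A+G+\tau.$$
Multiplying by $\lambda_k\le1$ gives $A/\rho\le2A+2G+\tau$. As $\rho\le1/4$, we conclude that $A\le2\rho(2G+\tau)\le72\rho L$. This proves (5).

Now write $\delta=\operatorname{tv}(\hat p_n,p_0)$. With the sample still fixed, $\delta=E(1-e^{-u(Y)})^+\le E\min\{1,u(Y)^+\}$. By (5) and Lemma 2.1,
$$\delta\le P_nf+n^{-2}+K/(n\theta)+76\,d\rho L.$$
Jensen's inequality gives
$$P_nf\le Z_n+P_0\log\{1+(\hat p_n/p_0-1)^+\}\le Z_n+\log(1+\delta)\le Z_n+\delta-\delta^2/4.\tag{7}$$
Since $K/(n\theta)=K(d+1)d^d\rho$, the last two displays imply that
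$$\delta^2/4\le Z_n+(Cd^2L)^{d+1}\rho.$$
The excluded samples have probability at most $5/n$. Taking expectations and using Lemma B.3 completes the proof. □

*Proof of Corollary 4.1.* At $n=s_{d-1}-1$, Theorem 3.1 gives an expected error of at least $1/6$. This proves the lower bound.

If $n\ge2^{2^{d+5}}$, then $\Gamma_d\le n^{0.55}$. The logarithm of the bound in Theorem 4.1 is then at most $(d+1)\log(Cd^2L)-0.45L/(d+2)$. As $d\to\infty$, this tends to $-\infty$ uniformly over such $n$. □

*Proof of Proposition 4.1.*

1. We use a minimum distance estimator in the manner of Yatracos (1985). Let $\psi_{p,p'}=[\log(p/p')]_{-1}^1$, set to zero where both PMFs vanish, and define
$$W(p')=\sup_{p\in\mathcal P_d}\Big|\sum_z\{\bar p_n(z)-p'(z)\}\psi_{p,p'}(z)\Big|.$$
Let $\tilde p_n$ minimize $W$ over $\mathcal P_d$ to within $1/n$. We have $W(p_0)\le Z_n$ and $\psi_{p,p'}=-\psi_{p',p}$. Also, $\psi_{p,p'}$ has the sign of $p-p'$, and $|\psi_{p,p'}|\ge|p-p'|/(p+p')$. By Cauchy–Schwarz,
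$$2\operatorname{tv}^2(\tilde p_n,p_0)\le\sum_z(\tilde p_n-p_0)\psi_{\tilde p_n,p_0}\le W(\tilde p_n)+W(p_0)\le2Z_n+1/n.$$
Lemma B.3 gives the result.

2. With probability at least $1-1/n$, every observation has $p_0(X_i)\ge1/(Mn^2)$, and hence $u(X_i)\le\log M+2L$. Inequality (6) holds for every realization of $\Lambda$. Together with Lemma B.4, it shows that with probability at least $1-4/n$,
$$\delta\le P_nu^+\le P_nf+K(\log M+2L)/n.$$
Now apply (7) and Lemma B.3. □
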